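\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Gauss}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Which Shallow Neural Networks Beat the Curse of Dimensionality?\\
{\large A dichotomy for mean field training on Barron space}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that mean field training of two-layer networks with a saturating activation, such as $\tanh$ or clipped ReLU, suffers from the curse of dimensionality on the unit ball of Barron space. Even with infinite width and exact population gradients, reaching a small risk $\eps$ takes time $\eps^{-\Omega(d)}$ for an explicit target. Within a class that contains the standard activations, this happens if and only if the slopes of the activation at $+\infty$ and $-\infty$ agree. If they differ, noisy training needs only polynomial time in $d$ and $1/\eps$. In particular, two activations with the same Barron space can have exponentially different training times.
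\end{abstract}

\section{Introduction}

Barron \cite{Bar93} showed that sigmoidal two-layer networks of width $m$ approximate a large class of functions on $[0,1]^d$ with error $O(m^{-1/2})$, while the worst-case error of linear methods on this class is at least of order $m^{-1/d}$. Wojtowytsch and E \cite{WE20} asked whether the advantage survives training in the mean field regime. They found a Lipschitz target for which the risk is not $O(t^{-\alpha})$ for any $\alpha>4/(d-2)$. The path norm grows at most linearly in time, and their target is poorly approximated by networks of small norm.

This obstruction is absent for targets in Barron space, where the ReLU experiments of \cite{WE20} suggest a rate independent of $d$. The central question thus remained: does training beat the curse of dimensionality where approximation does? We show that the answer depends on the activation function, and only through its slopes at infinity.

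A neuron has parameters $\theta=(a,w,b)\in\R^D$, where $D=d+2$. A parameter distribution $\pi$ defines a network and its risk by
\[
\phi(\theta,x)=a\,\sigma(w^Tx+b),\qquad f_\pi=\int\phi(\theta,\cdot)\,\pi(\d\theta),\qquad \Risk(\pi)=\tfrac12\|f_\pi-f^*\|^2 .
\]
Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\P)$ for a data distribution $\P$ on $[0,1]^d$. Mean field training with weight decay $\lambda_t\ge0$ and temperature $\tau_t\ge0$ is the evolution
\begin{equation}\label{eq:sde}
\d\theta_t=-\nabla V_t(\theta_t)\,\d t-\lambda_t\theta_t\,\d t+\sqrt{2\tau_t}\,\d B_t,\qquad V_t(\theta)=\langle f_{\pi_t}-f^*,\phi(\theta,\cdot)\rangle,
\end{equation}
where $\pi_t$ is the law of $\theta_t$ and $B$ is a Brownian motion. For $\lambda=\tau=0$ this is the Wasserstein gradient flow of \cite{WE20}. To compare different activations on the same targets, we always use the ReLU Barron norm
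\[
\|f\|_\B=\inf\Big\{\int|a|\,\big(|w|_{\ell^1}+|b|\big)\,\d\pi\ \Big|\ f(x)=\int a\,(w^Tx+b)_+\,\d\pi\text{ on }[0,1]^d\Big\}.
\]
We consider activations whose second derivative is a measure with
\begin{equation}\label{eq:A}
\int_\R(1+|z|)\,|\sigma''|(\d z)<\infty, \tag{A}
\end{equation}
compare \cite{LMW20}. The slopes $s_\pm=\lim_{z\to\pm\infty}\sigma'(z)$ then exist. They agree for $\tanh$, the logistic function, erf, $\arctan$, hard $\tanh$ and clipped ReLU. They differ for ReLU, leaky ReLU, ELU, softplus, GELU and SiLU.

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy \eqref{eq:A}, let $\P$ be uniform on $[0,1]^d$, let $\pi_0$ be the standard Gaussian, and let $\tau=\lambda$ be constant. There is $C=C(\sigma)$ such that the following holds.
\begin{enumerate}
\item Suppose $s_+=s_-$. For all $d\ge C$ and $0<\eps\le d^{-5}$ there is a target with $\|f^*\|_\B\le1$ such that, for every $\lambda\ge0$,
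\[
\Risk(\pi_t)>\eps\qquad\text{for all }t\le\eps^{-d/300}.
\]
\item Suppose $s_+\ne s_-$. For all $d$ and $0<\eps<1$ there is $\lambda>0$ such that, for every target with $\|f^*\|_\B\le1$,
\[
\Risk(\pi_t)\le\eps\qquad\text{for some }t\le C\,(d^3/\eps)^{11}.
\]
\end{enumerate}
\end{theorem}

The first part is our main contribution. It includes plain gradient flow, and its targets also lie in the unit ball of Barron's original Fourier class. Sigmoidal networks therefore face a curse of dimensionality in training on the very functions which they approximate without one.

We deduce the first part from a more general statement. Let $\bar\theta_t=(\bar a_t,\bar w_t,\bar b_t)$ be the \emph{free neuron}, which solves \eqref{eq:sde} without the term $\nabla V_t$, with the same initial value and the same Brownian motion. We assume that for some $L\ge1$ and all $t\le T$,
\begin{equation}\label{eq:G}
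\bar\theta_t\overset{\text{law}}{=}(-\bar a_t,\bar w_t,\bar b_t),\qquad \bar w_t\sim\Gauss(0,v_tI)\text{ with }v_t\ge1/L,\qquad \E\, e^{|\bar\theta_t|^2/L}\le2. \tag{G}
\end{equation}
If $\pi_0=\Gauss(0,v_0I)$, then $\bar\theta_t\sim\Gauss(0,v_tI)$ with $\dot v=2\tau-2\lambda v$. Hence \eqref{eq:G} holds for arbitrary schedules with $L=4D\sup_{t\le T}\max\{v_t,1/v_t\}$.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be Lipschitz with $\sup_y|\sigma''|([y,y+1])<\infty$, and suppose that
\[
\sigma(z)=sz+O(|z|^{1-\kappa})\quad\text{as }|z|\to\infty,\qquad\text{for some }s\in\R,\ \kappa\in(0,1].
\]
There are an absolute constant $C_0$ and a constant $C_*=C_*(\sigma)$ with the following property. Let $d\ge3$ and $k\ge2$ be integers, let $\P$ be uniform on $[0,1]^d$, and let
\[
f^*(x)=A\cos\big(2\pi k(x_1+\dots+x_d)\big),\qquad 0<A\le1.
\]
If \eqref{eq:G} holds and
\[
1\le T^{6/\kappa}\le(kdL)^{-C_*}\Big(\frac{k}{C_0\log k}\Big)^{d-2},
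\]
then $\|f_{\pi_t}\|\le T^{-3/2}$ for all $t\le T$.
\end{theorem}

Already for a fixed large $k$, the output stays exponentially close to zero for a time exponential in $d$. Tuning the noise, the weight decay or the initial variance cannot prevent this unless it makes the free weights exponentially large or small. The theorem covers every power growth below the linear one. It also covers $\sigma=\cos$, for which the target is a single neuron.

The next result shows that the restriction $\kappa>0$ is necessary. It allows any data distribution, so it applies to empirical risk as well.

\begin{theorem}\label{thm:upper}
Let $\sigma$ satisfy \eqref{eq:A} with $s_+\ne s_-$. Let $\P$ be any probability measure on $[0,1]^d$, let $\|f^*\|\le1$, and let $\pi_0$ be the standard Gaussian. There is $C=C(\sigma)$ such that the following holds.
\begin{enumerate}
\item If $T\ge1$ and $\lambda=\tau=T^{-1/11}$, then for every Barron function $h$,
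\[
\frac1T\int_0^T\Risk(\pi_t)\,\d t\le\frac12\|h-f^*\|^2+C\,d^3\,(1+\|h\|_\B)\,T^{-1/11}.
\]
\item If $\lambda=\tau=0$, $\|f^*\|_\B\le1$ and $\Risk(\pi_0)=\eps>0$, then $\Risk(\pi_t)\le\eps-(\eps/d)^5/C$ for all $t\ge Cd^2/\eps^3$.
\end{enumerate}
\end{theorem}

By the second part, the dichotomy is present without noise: the slopes decide whether plain gradient flow leaves its initial plateau in polynomial time.

After reviewing earlier work, we collect the necessary background in Section \ref{sec:background}. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:upper} the upper bounds. Section \ref{sec:discussion} discusses consequences and limitations. An appendix justifies the energy identities for non-smooth activations.

\subsection{Previous Work}

The lower bound of \cite{WE20} has been extended to deeper networks \cite{EW20} and to $C^r$ targets \cite{NY25}. These results rest on poor approximability and do not apply to targets in the natural space of the model.

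Gradient flows with sufficiently spread initialization can only converge to global minimizers, for homogeneous and sigmoidal activations alike \cite{CB18,Woj20,PPP26}. These theorems provide no rates. Local polynomial rates for ReLU are proved in \cite{CCCF26}. Noisy training was introduced into mean field theory in \cite{MMN18}. Its rates are usually derived from log-Sobolev inequalities whose constants are exponentially small at low temperature \cite{NWS22,Chi22,WMC24}.

The closest predecessor of Theorem \ref{thm:upper} is due to Wei, Lee, Liu and Ma \cite{WLLM19}. They prove polynomial convergence for differentiable, exactly two-homogeneous neurons, a small fraction of which is continually re-initialized. We use their idea that exponentially rare neurons can grow exponentially fast, which has roots in \cite{CB18}. We adapt it to Gaussian noise and to activations that need be neither smooth nor homogeneous. The almost monotone quotient in Lemma \ref{lem:growth} is analogous to the normalized margin of \cite{LL20}.

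Oscillating ridge functions are classical hard instances for statistical queries and inexact gradients \cite{SVWX17,Sha18}, because they are almost orthogonal to a typical feature. We start from the same observation. Those arguments limit the number or precision of gradient evaluations. They do not apply to \eqref{eq:sde}, which by Theorem \ref{thm:upper} does learn such functions. In the mean field regime, \cite{ABM22} identifies targets that are not learned in time independent of $d$. For a single neuron, polynomially long plateaus are quantified in \cite{BGJ21}. To our knowledge, no exponential lower bound on the training time of infinitely wide networks was known for Barron targets. The difficulty is to control the interaction between neurons over exponentially long times.

\section{Background}\label{sec:background}

Constants $c,C>0$ depend only on $\sigma$ and may change from line to line. We write $f_t=f_{\pi_t}$, $r_t=f_t-f^*$, $z=w^Tx+b$ and $N(\pi)=\int|\theta|^2\,\d\pi$. With $\sigma'$ the left derivative, we set $\nabla\phi=(\sigma(z),\,a\sigma'(z)x,\,a\sigma'(z))$ and $\nabla V_t=\langle r_t,\nabla\phi\rangle$. On the cube,
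\begin{equation}\label{eq:phi}
|\phi|\le C\sqrt D\,(1+|\theta|^2),\qquad|\nabla\phi|\le C\sqrt D\,(1+|\theta|).
\end{equation}
Schedules are measurable and locally bounded. All results hold for every weak solution of \eqref{eq:sde} with $N(\pi_t)$ locally bounded. In the setting of Theorem \ref{thm:upper}(1) a solution exists, see the appendix. As in \cite{WE20}, existence without noise is not addressed.

\subsection{Why the Slopes at Infinity?}

Assume \eqref{eq:A}. Let $\sigma_\infty(z)=s_+z$ for $z\ge0$ and $\sigma_\infty(z)=s_-z$ for $z<0$. From $\sigma(z)=c_0+s_-z+\int(z-y)_+\,\sigma''(\d y)$ we see that $\sigma-\sigma_\infty$ and $z\sigma'(z)-\sigma(z)$ are bounded. Put
\[
V_t^\infty(\theta)=\langle r_t,a\,\sigma_\infty(z)\rangle,\qquad\Lambda_t=\max_{|\theta|=1}|V^\infty_t(\theta)|.
\]
If $\|r_t\|\le1$, then
\begin{equation}\label{eq:euler}
|V_t-V_t^\infty|\le C|\theta|,\qquad|\theta\cdot\nabla V_t-2V_t|\le C|\theta|,\qquad\Lambda_t\le C\sqrt D.
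\end{equation}
Large neurons thus see the residual through $\sigma_\infty$. If the slopes agree, $V_t^\infty$ detects only the affine part of the residual. Otherwise it detects correlation with any Barron function.

\begin{lemma}\label{lem:dual}
If $s_+\ne s_-$, then $|\langle r_t,h\rangle|\le C\Lambda_t\|h\|_\B$ for all Barron functions $h$.
\end{lemma}

\begin{proof}
Since $\sigma_\infty(z)+\sigma_\infty(-z)=(s_+-s_-)|z|$, we have $|\langle r_t,|z|\rangle|\le C\Lambda_t|(w,b)|$. With $\varrho=|w|_{\ell^1}+|b|$, the identity $2z_+=|z|+|z+\varrho|-|\varrho|$ holds on the cube. Hence $|\langle r_t,z_+\rangle|\le C\Lambda_t\varrho$. Now integrate over a representation of $h$.
\end{proof}

\subsection{Dissipation and Second Moments}

Let $\gamma$ be the standard Gaussian on $\R^D$ and $H(\nu)$ the relative entropy of $\nu$ with respect to $\gamma$. Talagrand's inequality $W_2^2(\nu,\gamma)\le2H(\nu)$ \cite{Tal96} implies
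\begin{equation}\label{eq:tal}
\big(\sqrt{N(\nu)}-\sqrt D\big)^2\le2H(\nu).
\end{equation}

For the upper bounds we follow small groups of neurons. Let $\tau=\lambda\in[0,1]$ be constant. If $\lambda>0$, let $\nu_{t_0}$ be a probability measure with bounded Lebesgue density and $\nu_{t_0}\le e^K\pi_{t_0}$ for some $K$. Reweight the probability space by $(\d\nu_{t_0}/\d\pi_{t_0})(\theta_{t_0})$, and let $\nu_t$ be the new law of $\theta_t$ for $t\ge t_0$. We call $\nu$ a \emph{test population}. Clearly $\nu_t\le e^K\pi_t$. If $\lambda=0$, a test population is a single trajectory, $\nu_t=\delta_{\theta_t}$, and all terms $\lambda H$ are read as zero.

\begin{lemma}\label{lem:calc}
Assume \eqref{eq:A}, $\pi_0=\gamma$, $\|f^*\|\le1$ and $\tau=\lambda\in[0,1]$ constant. There is a function $I_t\ge0$ such that
\begin{equation}\label{eq:energy}
\Risk(\pi_t)+\lambda H(\pi_t)+\int_0^tI_s\,\d s=\Risk(\pi_0)\le\tfrac12,\qquad\|\dot f_t\|^2\le CD\,(1+N(\pi_t))\,I_t.
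\end{equation}
For every test population, $M=N(\nu_t)$ and $E=\int V_t\,\d\nu_t+\lambda H(\nu_t)$ are locally absolutely continuous. Almost everywhere on $\{M>0\}$,
\begin{equation}\label{eq:test}
\dot E\le-\frac{\dot M^2}{4M}+C\sqrt D\,\|\dot f_t\|\,(1+M),\qquad\dot M\ge-4E-C\sqrt{DM}.
\end{equation}
\end{lemma}

The proof is in the appendix. In particular $\|r_t\|\le1$. For $\lambda>0$, \eqref{eq:tal} gives $N(\pi_t)\le4D/\lambda$. For $\lambda=0$ we have $I_t=\E|\dot\theta_t|^2$, which gives the moment bound $N(\pi_t)\le2D+2t\,(\Risk(\pi_0)-\Risk(\pi_t))$ underlying \cite{WE20}.

\subsection{Plane Waves in Barron Space}

For $y=x_1+\dots+x_d\in[0,d]$, Taylor's formula reads
\[
\cos(2\pi ky)=1-(2\pi k)^2\int_0^d\cos(2\pi kc)\,(y-c)_+\,\d c .
\]
The target of Theorem \ref{thm:lower} therefore satisfies
\begin{equation}\label{eq:norm}
\|f^*\|_\B\le80\,k^2d^2A,\qquad\|f^*\|=A/\sqrt2.
\end{equation}
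Its Fourier moment in the sense of \cite{Bar93} is $2\pi kdA$. It is orthogonal to all affine functions.

\section{A Curse of Dimensionality Inside Barron Space}\label{sec:lower}

In this section $\P$ is uniform. We first show that the target is almost invisible to most neurons, and remains so if they move a little. Define the overlap
\[
\mu(w)=\sup_{g,\psi}\Big|\int_{[0,1]^d}\cos\big(2\pi k(x_1+\dots+x_d)\big)\,g(x)\,\psi(w^Tx)\,\d x\Big|,
\]
where $g\in\{1,x_1,\dots,x_d\}$ and $\psi$ is Borel with $|\psi|\le1$. Then $\mu\le1$, $\mu(0)=0$, and $\mu$ is invariant under dilations.

\begin{lemma}\label{lem:overlap}
There are an absolute constant $C_0\ge2$ and a Borel function $\bar\mu:\R^d\to[0,1]$ such that $\mu(w')\le\bar\mu(w)$ whenever $|w'-w|\le1/k$, and
\[
\E_{w\sim\Gauss(0,I)}\,\bar\mu(w)\le2d^{5/2}\,p,\qquad p:=\Big(\frac{C_0\log k}{k}\Big)^{d-2}.
\]
\end{lemma}

\begin{proof}
Let $\rho(y)=\min\{1,1/|y|\}$ and $w'\ne0$. Push the measure $g(x)e^{2\pi ik(x_1+\dots+x_d)}\d x$ forward under $x\mapsto w'^Tx$. The image has a density supported in an interval of length $|w'|_{\ell^1}$. Its Fourier transform at $y$ factorizes over the coordinates and is bounded by $\prod_i\rho(k-yw_i')$. If $w'_l$ is a coordinate of largest modulus, then $\int\rho(k-yw'_l)^2\,\d y=4/|w'_l|\le4d/|w'|_{\ell^1}$. By Cauchy--Schwarz and Plancherel,
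\[
\mu(w')\le2\sqrt d\,\max_l\,\sup_y\prod_{i\ne l}\rho(k-yw_i').
\]

Fix $y$ and choose $j$ to minimize $|k-yw'_j|$. We claim that for all $i$,
\[
\rho(k-yw_i')\le m_{ij}:=\frac2k+8\,(1+|w_j|)\,\rho\big(k(w_i-w_j)\big).
\]
This is clear if $|k-yw_j'|\ge k/2$, or if $|w_i-w_j|\le4/k$. In the remaining case $|y|\ge k/(2+2|w_j|)$, and the choice of $j$ gives
\[
|k-yw_i'|\ge\tfrac12|y|\,|w_i'-w_j'|\ge\tfrac14|y|\,|w_i-w_j|.
\]
The claim follows. Since $\rho\le1$, we may discard factors and take
\[
\bar\mu(w)=\min\Big\{1,\ 2\sqrt d\sum_{j\ne l}\ \prod_{i\notin\{j,l\}}m_{ij}\Big\}.
\]

Given $w_j$, the variables $m_{ij}$ with $i\neq j$ are independent. With $u=w_i-w_j$ we have
\[
(1+|w_j|)\,\rho(ku)\le(1+|w_i|)(1+|u|)\,\rho(ku)\le(1+|w_i|)\big(2\rho(ku)1_{|u|\le1}+2/k\big).
\]
The Gaussian density multiplied by $1+|w_i|$ is bounded and integrable, and $\int_{-1}^1\rho(ku)\,\d u=2(1+\log k)/k$. Hence $\E[m_{ij}\mid w_j]\le C_0\log k/k$, which proves the lemma.
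\end{proof}

The few neurons which do see the target produce an output, and this output acts on all other neurons. Gr\"onwall's inequality would control this feedback only for a time of order $\log(1/p)$. We use instead that, to first order, the other neurons work to cancel the output.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\Gamma=kdL$. We write $X\lesssim Y$ if $X\le\Gamma^CY$, where $C$ depends on $\sigma$ but not on $C_*$. Set $\delta=\Gamma^{-C_*/2}$, so that the hypothesis reads
\begin{equation}\label{eq:p}
p\le\delta^2\,T^{-6/\kappa}.
\end{equation}
We choose $C_*$ last, so large that $\sqrt\delta$ outweighs each of the finitely many implicit factors below.

\medskip\noindent\textbf{Step 0: The free neuron.}
Put $\bar\mu_t=\bar\mu(\bar w_t/\sqrt{v_t})$. By symmetry, $\E\,\phi(\bar\theta_t,\cdot)=0$. Apart from this, we use only the following consequences of \eqref{eq:G}, Lemma \ref{lem:overlap} and $d\ge3$:
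\begin{equation}\label{eq:three}
\E\,\bar\mu_t\lesssim p,\qquad\E\,e^{|\bar\theta_t|^2/L}\lesssim1,\qquad\E\,|\bar w_t|^{-5/2}\lesssim1.
\end{equation}
Define
\[
W_t=\sqrt{1+|\bar\theta_t|^2},\qquad Z=\Big(\frac1T\int_0^TW_t^2\,\d t\Big)^{1/2},\qquad Y=\int_0^TW_t\,\bar\mu_t\,\d t.
\]
Let $U$ be $W_t$ or $Z$. By \eqref{eq:three} and Jensen's inequality, $\E\,e^{U^2/L}\lesssim1$, so each fixed moment of $U$ is $\lesssim1$. Moreover $U^2\le2L\log(1/p)+2Lp\,e^{U^2/L}$ and $\log(1/p)\le\Gamma$. For every random variable $\chi$ with values in $[0,1]$ we obtain
\begin{equation}\label{eq:tail}
\E[U^2\chi]\lesssim\E\chi+p.
\end{equation}
In particular $\E Y\lesssim pT$. Call a neuron \emph{typical} on the event
\[
G=\big\{Z\le T/\sqrt\delta,\ \ Y\le\sqrt\delta\big\}.
\]
Markov's inequality for $Z^{6/\kappa}$ and for $Y$, together with \eqref{eq:p}, gives
\begin{equation}\label{eq:bad}
\Pr(G^c)\lesssim\delta^{3/2}\,T^{1-6/\kappa}.
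\end{equation}

The noise cancels in the displacement $\xi_t=\theta_t-\bar\theta_t$. We split $\xi=\xi^1+\xi^2$ into the parts caused by the network and by the target:
\[
\dot\xi^i=F^i-\lambda_t\xi^i,\quad\xi^i_0=0,\qquad F^1_t=-\langle f_t,\nabla\phi(\theta_t,\cdot)\rangle,\quad F^2_t=\langle f^*,\nabla\phi(\theta_t,\cdot)\rangle.
\]
These equations hold pathwise, so it does not matter that $G$ depends on the future. As $\lambda_t\ge0$, each block of $\xi^i_t$ is bounded by the time integral of the modulus of the same block of $F^i$. Write $u=(w,b)$. Since $f^*$ is orthogonal to the linear part $sz$ of the activation,
\begin{equation}\label{eq:forces}
\begin{aligned}
|F^1_a|&\lesssim(1+|u|)\,\|f_t\|,&\qquad|F^1_u|&\lesssim|a|\,\|f_t\|,\\
|F^2_a|&\lesssim(1+|u|)^{1-\kappa}\mu(w),&|F^2_u|&\lesssim|a|\,\mu(w).
\end{aligned}
\end{equation}

The function $X_t=\E[1_G|\xi^1_t|^2]$ is absolutely continuous. Let $S\le T$ be maximal such that
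\begin{equation}\label{eq:boot}
X_t+\int_0^t\|f_s\|^2\,\d s\le\delta^2T^{-3}\qquad\text{for all }t\le S.
\end{equation}
By Cauchy--Schwarz, $\int_0^S\|f_t\|\,\d t\le\delta/T$ and $\int_0^SW_t\|f_t\|\,\d t\le\delta Z/T$. From now on $t\le S$.

\medskip\noindent\textbf{Step 1: Every neuron grows at most polynomially.}
Let $\alpha=Z+\sup_{t\le S}|a_t-\bar a_t|$ and $\omega=Z+\sup_{t\le S}|u_t-\bar u_t|$. Integrating \eqref{eq:forces} with $\mu\le1$ gives
\[
\alpha\lesssim Z+\frac\delta T\,\omega+T\omega^{1-\kappa},\qquad\omega\lesssim T\alpha.
\]
Thus $\omega\lesssim TZ+\delta\omega+T^2\omega^{1-\kappa}$. We absorb the middle term and use $\kappa>0$ to find $\omega\lesssim T^{2/\kappa}Z$ and $\alpha\lesssim T^{2/\kappa-1}Z$. Consequently
\[
\|\phi(\theta_t,\cdot)-\phi(\bar\theta_t,\cdot)\|\lesssim T^{4/\kappa-1}(W_t^2+Z^2).
\]
By \eqref{eq:p}, \eqref{eq:tail} and \eqref{eq:bad},
\begin{equation}\label{eq:badpart}
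\E\big[1_{G^c}\|\phi(\theta_t,\cdot)-\phi(\bar\theta_t,\cdot)\|\big]\lesssim\delta^{3/2}T^{-2/\kappa}\le\delta^{3/2}T^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Typical neurons stay close to the free neuron.}
Let $\eta=1/(k\sqrt{LD})$. As long as $|\xi_t|\le\eta$, Lemma \ref{lem:overlap} gives $\mu(w_t)\le\bar\mu_t$. Then $|F^1_t|\lesssim W_t\|f_t\|$ and $|F^2_t|\lesssim W_t\bar\mu_t$, so
\begin{equation}\label{eq:fine}
|\xi^1_t|\lesssim\delta Z/T,\qquad|\xi^2_t|\lesssim Y.
\end{equation}
On $G$ both right-hand sides are at most $\sqrt\delta$, so $|\xi_t|\le\eta/2$ for large $C_*$. By continuity, $|\xi_t|\le\eta$ and \eqref{eq:fine} hold on $G$ for all $t\le S$.

\medskip\noindent\textbf{Step 3: Linearization.}
On $G$ we have $|z-\bar z|\le h:=\sqrt D\,|\xi|\le1$, where $\bar z=\bar w^Tx+\bar b$. Furthermore
\[
\phi(\theta,x)-\phi(\bar\theta,x)-\nabla\phi(\theta,x)\cdot\xi=\bar a\,\big[\sigma(z)-\sigma(\bar z)-\sigma'(z)(z-\bar z)\big]-(a-\bar a)\,\sigma'(z)(z-\bar z).
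\]
The bracket has modulus at most $h\,J(x)$, where $J(x)=|\sigma''|([\bar z-h,\bar z+h])\le C$. We integrate first in a coordinate where $\bar w$ has largest modulus. Fubini's theorem gives $\int J\,\d x\le Ch\,(1+1/|\bar w|_{\ell^\infty})$. With $Q=(1+1/|\bar w|)^{1/2}$, the $L^2$-norm of the remainder is therefore $\lesssim W\min\{|\xi|,Q|\xi|^{3/2}\}$.

We use the first of these bounds if $|\xi^2|\ge|\xi^1|$ and the second otherwise. Since also $\|\nabla\phi(\theta,\cdot)\cdot\xi^2\|\lesssim W|\xi^2|$, we obtain on $G$
\[
\big\|\phi(\theta,\cdot)-\phi(\bar\theta,\cdot)-\nabla\phi(\theta,\cdot)\cdot\xi^1\big\|\lesssim WY+WQ\,|\xi^1|^{3/2}.
\]
By \eqref{eq:tail} and \eqref{eq:p}, $\E[1_GWY]\lesssim pT\le\delta^2T^{-2}$. By H\"older's inequality, \eqref{eq:three} and \eqref{eq:boot},
\[
\E\big[1_GWQ|\xi^1|^{3/2}\big]\le(\E W^{20})^{1/20}\,(\E Q^5)^{1/5}\,X_t^{3/4}\lesssim\delta^{3/2}T^{-9/4}.
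\]
Recall that $f_t=\E[\phi(\theta_t,\cdot)-\phi(\bar\theta_t,\cdot)]$. Together with \eqref{eq:badpart}, we have shown
\begin{equation}\label{eq:lin}
f_t=\E\big[1_G\,\nabla\phi(\theta_t,\cdot)\cdot\xi^1_t\big]+e_t,\qquad\|e_t\|\lesssim\delta^{3/2}T^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 4: The feedback is dissipative.}
By the definition of $F^1$ and \eqref{eq:lin},
\[
\dot X_t\le2\,\E\big[1_G\,\xi^1_t\cdot F^1_t\big]=-2\langle f_t,f_t-e_t\rangle\le-\|f_t\|^2+\|e_t\|^2.
\]
The left-hand side of \eqref{eq:boot} is thus $\lesssim\delta^3T^{-3}$. For large $C_*$ it is at most $\frac12\delta^2T^{-3}$, which forces $S=T$. Finally, \eqref{eq:lin} and Cauchy--Schwarz give $\|f_t\|\lesssim\sqrt{X_t}+\|e_t\|\lesssim\delta T^{-3/2}$. For large $C_*$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
The hypotheses on $\sigma$ in Theorem \ref{thm:lower} hold with $\kappa=1$, and \eqref{eq:G} holds with $L=4D$ for every $\lambda$. Choose
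\[
k=\lfloor\eps^{-1/4}/(16d)\rfloor,\qquad A=1/(80k^2d^2),\qquad T=\eps^{-d/300}.
\]
Since $d\le\eps^{-1/5}$, we have $k\ge2$, $k/(C_0\log k)\ge\eps^{-1/40}$ and $kdL\le1/\eps$ once $d$ is large. For large $d$ also $d/50\le(d-2)/40-C_*$. Theorem \ref{thm:lower} then yields $\|f_t\|\le T^{-3/2}\le\sqrt\eps/2$ on $[0,T]$. By \eqref{eq:norm}, $\|f^*\|_\B\le1$ and $\|f^*\|\ge2\sqrt\eps$. Hence $\Risk(\pi_t)\ge9\eps/8$.
\end{proof}

\begin{remark}
Theorem \ref{thm:lower} can be phrased as a rate. In the setting of Theorem \ref{thm:main}(1), fix $d>C_*+6$, put $A=1/(2\pi kd)$, and choose $k=t^{6/(d-2-C_*)+o(1)}$ so that $T=t$ is admissible. We find
\[
\lim_{t\to\infty}\ t^{\alpha}\sup_{f^*}\Risk(\pi_t)=\infty\qquad\text{for all }\alpha>\frac{12}{d-2-C_*},
\]
where the supremum runs over the unit ball of Barron's Fourier class.
\end{remark}

\begin{remark}
For $\lambda=\tau=0$ the lower bound is uniform in the width. Draw any number of neurons independently from a law satisfying \eqref{eq:G}, and add their mirror images $(-a_i,w_i,b_i)$. By Markov's inequality, the empirical measure satisfies \eqref{eq:three} with probability at least $1-3/(kdL)$. The proof then applies to it verbatim, with a larger $C_*$.
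\end{remark}

\section{Escaping the Curse}\label{sec:upper}

We now work under the hypotheses of Theorem \ref{thm:upper}, with $\tau=\lambda\in[0,1]$. In contrast to Step 1 above, well-placed neurons grow exponentially until the output changes.

\begin{lemma}\label{lem:growth}
There is $C_1=C_1(\sigma)$ with the following property. Suppose that $\Lambda:=\Lambda_t>0$ and $\Lambda\ge8\lambda$. Let $\ell=C_1D/\Lambda$, and choose $\theta_*$ with $|\theta_*|=\ell$ and $V_t^\infty(\theta_*)=-\Lambda\ell^2$. Let $\nu$ be a test population starting at time $t$ with $\int|\theta-\theta_*|^2\,\d\nu_t\le4D$. If $\lambda>0$, assume also that $\nu_t\le2\,\Gauss(\theta_*,2\lambda I)$. Then
\[
C_1\sqrt D\int_t^{t+S}\|\dot f_s\|\,\d s\le\Lambda\qquad\text{implies}\qquad N(\nu_{t+S})\ge e^{\Lambda S/8}.
\]
\end{lemma}

\begin{proof}
The point $\theta_*$ exists because $V^\infty_t$ is two-homogeneous and odd in $a$. For large $C_1$, \eqref{eq:euler} gives $\ell\ge10\sqrt D$, so $\ell^2/2\le M(t)\le2\ell^2$. We have $|V_t^\infty(\theta)-V_t^\infty(\theta_*)|\le C\sqrt D\,(|\theta|+\ell)\,|\theta-\theta_*|$. With \eqref{eq:euler}, this yields
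\[
\int V_t\,\d\nu_t\le-\Lambda\ell^2+CD\ell.
\]
For $\lambda>0$, the density bound gives
\[
\lambda H(\nu_t)\le\lambda\Big(\log2+\frac D2\log\frac1{2\lambda}+\frac{M(t)}2\Big)\le D+\frac{\Lambda\ell^2}8 .
\]
Since $\Lambda\ell^2=C_1D\ell$, we conclude that $E(t)\le-\Lambda\ell^2/2$ for large $C_1$. With $\beta=\Lambda/16$, the quotient $q=-E/M$ thus satisfies $q(t)\ge4\beta$.

Let $C$ now be the constant in \eqref{eq:test}. For large $C_1$,
\[
C\sqrt{D/M(t)}\le\beta,\qquad C\sqrt D\int_t^{t+S}\|\dot f_s\|\,\d s\le\beta.
\]
Consider the maximal initial subinterval of $[t,t+S]$ on which $q>\beta$ and $M>M(t)/4$. There, $\dot M/M\ge4q-C\sqrt{D/M}\ge2\beta$. In particular $M$ is increasing and $M\ge1$. By \eqref{eq:test},
\[
\dot q\ge\frac{\dot M}{4M^2}\,(\dot M+4E)-2C\sqrt D\,\|\dot f\|\ge-\frac{C\sqrt D\,\dot M}{4M^{3/2}}-2C\sqrt D\,\|\dot f\|.
\]
The first term on the right is an exact derivative. Integration gives $q\ge4\beta-\beta/2-2\beta=3\beta/2$. The subinterval is therefore all of $[t,t+S]$, and $M(t+S)\ge e^{2\beta S}$.
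\end{proof}

Noise ensures that such neurons are available at all times.

\begin{lemma}\label{lem:seed}
Let $\lambda>0$, $t\ge1$ and $\theta_*\in\R^D$. There is a probability measure $\nu_t$ with
\[
\nu_t\le2\,\Gauss(\theta_*,2\lambda I),\qquad\nu_t\le e^K\pi_t,\qquad K=\frac{CD}\lambda\Big(\frac D\lambda+|\theta_*|^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathsf P$ be the law of $(\theta_s)_{t-1\le s\le t}$, and let $\mathsf Q$ be the law of
\[
\vartheta_s=\theta_{t-1}+(s-t+1)(\theta_*-\theta_{t-1})+\sqrt{2\lambda}\,(B_s-B_{t-1}).
\]
Then $\vartheta_t\sim\Gauss(\theta_*,2\lambda I)$. By Girsanov's theorem, \eqref{eq:phi} and $N(\pi_{t-1})\le4D/\lambda$,
\[
\E_{\mathsf Q}\log\frac{\d\mathsf Q}{\d\mathsf P}=\frac1{4\lambda}\,\E\int_{t-1}^t\big|\theta_*-\theta_{t-1}+\nabla V_s(\vartheta_s)+\lambda\vartheta_s\big|^2\,\d s\le K_0:=\frac{CD}\lambda\Big(\frac D\lambda+|\theta_*|^2\Big).
\]
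The negative part of $\log(\d\mathsf Q/\d\mathsf P)$ has $\mathsf Q$-expectation at most $1$. Hence the event $\{\log(\d\mathsf Q/\d\mathsf P)\le2K_0+2\}$ has $\mathsf Q$-probability at least $1/2$. Conditioning $\mathsf Q$ on it gives a measure dominated by $2\mathsf Q$ and by $2e^{2K_0+2}\mathsf P$. Let $\nu_t$ be its marginal at time $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(1) We claim that for all $t\ge1$ and $S>0$,
\begin{equation}\label{eq:key}
\Lambda_t\le C\Big(\lambda+\frac{D^3}{\lambda^3S}+\sqrt D\int_t^{t+S}\|\dot f_s\|\,\d s\Big).
\end{equation}
We may assume that $\Lambda_t$ exceeds both $8\lambda$ and $C_1\sqrt D\int_t^{t+S}\|\dot f_s\|\,\d s$. Then $\ell\le CD/\lambda$, and Lemma \ref{lem:seed} provides a test population with $K\le CD^3/\lambda^3$ to which Lemma \ref{lem:growth} applies. Thus
\[
e^{\Lambda_tS/8}\le N(\nu_{t+S})\le e^KN(\pi_{t+S})\le e^K\,4D/\lambda,
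\]
and \eqref{eq:key} follows.

By \eqref{eq:energy} and Cauchy--Schwarz, $\int_0^{2T}\|\dot f_s\|\,\d s\le CD\sqrt{T/\lambda}$. Take $S=\lambda^{-4}\le T=\lambda^{-11}$. We integrate \eqref{eq:key} over $[1,T]$ and use $\Lambda_t\le C\sqrt D$ on $[0,1]$ to find
\[
\frac1T\int_0^T\Lambda_t\,\d t\le C\Big(D^3\lambda+\frac{D^{3/2}S}{\sqrt{\lambda T}}\Big)\le CD^3\lambda.
\]
Since $\phi$ is linear in $a$, It\^o's formula gives $\frac{\d}{\d t}\E a_t^2\le-2\langle r_t,f_t\rangle+2\lambda$. Hence $\frac1T\int_0^T\langle r_t,f_t\rangle\,\d t\le\lambda+\frac1{2T}$. By convexity and Lemma \ref{lem:dual},
\[
\Risk(\pi_t)-\tfrac12\|h-f^*\|^2\le\langle r_t,f_t-h\rangle\le\langle r_t,f_t\rangle+C\Lambda_t\|h\|_\B.
\]
Averaging in time proves the first part.

(2) Since $r_0=-f^*$, Lemma \ref{lem:dual} with $h=f^*$ gives $\Lambda_0\ge c\eps$. Take $\theta_*$ from Lemma \ref{lem:growth} at time $0$, so that $\ell\le CD/\eps$. By symmetry of the centered ball and Jensen's inequality, the ball $U$ of radius $2\sqrt D$ about $\theta_*$ satisfies
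\[
\gamma(U)\ge e^{-\ell^2/2}\,\gamma\big(|\theta|\le2\sqrt D\big)\ge\tfrac34e^{-\ell^2/2}.
\]
Let $T=C_2d^2/\eps^3$, with $C_2=C_2(\sigma)$ so large that $\gamma(U)\,e^{\Lambda_0T/8}>3D$. Put $\Delta=\Risk(\pi_0)-\Risk(\pi_T)$. The risk is non-increasing, so it suffices to show $\Delta\ge c\,(\eps/d)^5$.

This is clear if $T\Delta\ge1$. Otherwise $N(\pi_t)\le3D$ on $[0,T]$, so the conclusion of Lemma \ref{lem:growth} cannot hold for almost all trajectories starting in $U$. Therefore
\[
c\eps\le\Lambda_0\le C_1\sqrt D\int_0^T\|\dot f_s\|\,\d s\le CD^{3/2}\sqrt{T\Delta}
\]
by \eqref{eq:energy}, which gives the claim.
\end{proof}

Theorem \ref{thm:main}(2) follows by taking $h=f^*$ in the first part, since $\|f^*\|\le\|f^*\|_\B\le1$.

\section{Discussion}\label{sec:discussion}

For activations satisfying \eqref{eq:A}, the number $s_+-s_-=\int\sigma''$ decides whether noisy mean field training on the Barron ball takes polynomial or exponential time.

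\subsection{Interpretation}

In both cases only an exponentially small fraction $p$ of the neurons initially sees the plane wave. If the activation saturates, these neurons grow polynomially, and it takes a power of $1/p$ in time until they affect the output. If the slopes differ, the inner and outer weights reinforce each other, and the waiting time is polynomial in $\log(1/p)$. The upper bound thus relies on exponentially rare neurons. It concerns training time at infinite width and does not provide an efficient algorithm.

Several questions remain open. Our hard target depends on $\eps$, as in Barron's lower bound for linear methods. In \cite{WE20}, one Lipschitz target is slow along a sequence of times, and we have not obtained such a target in Barron space. Theorem \ref{thm:lower} does not cover heavy-tailed initialization or training on empirical risk. Without noise, Theorem \ref{thm:upper} only guarantees that the plateau ends. We do not expect the numerical exponents to be optimal.

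\subsection{Implications for Machine Learning Theory}

In \cite{WE20}, slow training is traced to the absence of a minimizer in the function space of the model. Our results show that this space does not determine the speed of training.

Consider ReLU and its clipped version $\min\{z_+,6\}$. A clipped neuron is a difference of two ReLU neurons, and on the cube a ReLU neuron is a rescaled clipped neuron. The two activations therefore generate the same space, with path norms that agree up to a factor $3$. For the target of Theorem \ref{thm:main}(1) they even share a minimizer with zero risk and $N(\pi)\le2$: normalize the representation behind \eqref{eq:norm} so that $|w|_{\ell^1}+|b|=1$ and $|a|\le1$. Yet noisy training reaches risk $\eps$ in polynomial time for one activation and needs time $\eps^{-\Omega(d)}$ for the other.

A polynomial convergence theory for mean field training therefore cannot rest on the existence and norm of a minimizer alone. It has to use the behavior of the activation at infinity.

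\appendix

\section{Energy Identities and Existence}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
Let $\nu$ be a test population or $\pi$ itself, and first let $\lambda>0$. The reweighting depends only on $\theta_{t_0}$, so $B$ remains a Brownian motion after time $t_0$. Hence $\nu$ solves the Fokker--Planck equation with diffusion $\lambda\Delta$ and drift $-\nabla V_t-\lambda\theta$. On bounded time intervals, the drift is square integrable against $\nu_t\,\d t$ and the second moments are bounded. The initial entropy is finite.

Under these conditions $\nu_t$ has a density and $\iint|\nabla\log\nu_t|^2\,\d\nu_t\,\d t$ is finite on bounded time intervals \cite[Theorem 7.4.1]{BKRS15}. Thus $\nu$ solves the continuity equation with the square integrable velocity
\[
\mathsf v=-\nabla V_t-\lambda\,(\theta+\nabla\log\nu_t).
\]
Along such a curve, $H$ is absolutely continuous and obeys the chain rule \cite[Theorem 8.3.1, Corollary 2.4.10, Section 10.1.2, Theorem 10.4.9]{AGS08}. We obtain
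\[
\frac{\d}{\d t}H(\nu_t)=\int(\theta+\nabla\log\nu_t)\cdot\mathsf v\,\d\nu_t,\qquad\frac{\d}{\d t}\int\psi\,\d\nu_t=\int\nabla\psi\cdot\mathsf v\,\d\nu_t.
\]
By truncation and mollification, the second identity holds for locally Lipschitz $\psi$ whose gradient grows at most linearly. This includes $|\theta|^2$ and $\phi(\cdot,x)$, because our formula for $\nabla\phi$ is the gradient almost everywhere.

For $\lambda=0$, the second identity holds for these two functions with $\mathsf v=-\nabla V_t$, by the chain rule along trajectories. The countably many kinks of $\sigma$ are harmless, since an absolutely continuous function has zero derivative almost everywhere on each level set.

In both cases, $f_{\nu_t}$ is absolutely continuous in $L^2(\P)$, and
\[
\frac{\d}{\d t}f_{\nu_t}=\int\nabla\phi\cdot\mathsf v\,\d\nu_t,\qquad\Big\langle r_t,\frac{\d}{\d t}f_{\nu_t}\Big\rangle+\lambda\frac{\d}{\d t}H(\nu_t)=-\int|\mathsf v|^2\,\d\nu_t.
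\]
For $\nu=\pi$, this and \eqref{eq:phi} give \eqref{eq:energy} with $I_t=\int|\mathsf v|^2\,\d\pi_t$.

For a test population we have $\int V_t\,\d\nu_t=\langle r_t,f_{\nu_t}\rangle$, so
\[
\dot E=-\int|\mathsf v|^2\,\d\nu_t+\langle\dot f_t,f_{\nu_t}\rangle,\qquad\dot M=2\int\theta\cdot\mathsf v\,\d\nu_t.
\]
Cauchy--Schwarz and \eqref{eq:phi} yield the first inequality in \eqref{eq:test}. By It\^o's formula and \eqref{eq:euler},
\[
\dot M=-2\int\theta\cdot\nabla V_t\,\d\nu_t-2\lambda M+2\lambda D\ge-4\int V_t\,\d\nu_t-C\sqrt M-2\lambda M.
\]
The second inequality follows, since $M\le2H(\nu_t)+2\sqrt{DM}$ by \eqref{eq:tal}.
\end{proof}

Finally, we show existence in the setting of Theorem \ref{thm:upper}(1). Fix a time horizon and a continuous path $r$ in the closed ball of radius $2$ in $L^2(\P)$. Equation \eqref{eq:sde} with $V_t=\langle r_t,\phi\rangle$ has a Borel drift of linear growth. It therefore has a weak solution which is unique in law \cite[Section 5.3]{KS91}, with fourth moments bounded uniformly in $r$. Denote its output by $f^r_t$.

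By Girsanov's theorem, the relative entropy between the laws for two paths $r,r'$ up to time $t$ is at most $C'\int_0^t\|r_s-r'_s\|^2\,\d s$, with $C'$ independent of the paths. Relative entropy dominates the squared Hellinger distance. Cauchy--Schwarz and the fourth moment bound thus give
\[
\|f^r_t-f^{r'}_t\|^2\le C''\int_0^t\|r_s-r_s'\|^2\,\d s.
\]
By Picard iteration, the map that sends $r$ to the projection of $f^r-f^*$ onto the ball has a unique fixed point. As long as the projection is inactive, \eqref{eq:energy} gives $\|r_t\|\le1$. By continuity it never becomes active, so the fixed point solves \eqref{eq:sde}.

\end{document}
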